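# Boundary Inference for Mixed Fractional Brownian Motion under an Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Sharp Lower Bounds and Optimal Tests at $H=3/4$

**Abstract.** We test $H\le 3/4$ against $H>3/4$ from $n$ observations of a mixed fractional Brownian motion with mesh $\Delta\to0$ and horizon $T=n\Delta$. With $L=\log(1/\Delta)$, Cai, Shang, Xiao and Zhang obtained the separation rate $(TL^3)^{-1/2}$ and found that an Ornstein–Uhlenbeck drift costs nothing. We determine how far this extends to an unknown adapted drift. We assume that the Brownian variance is known, the fractional scale lies in a compact subinterval of $(0,\infty)$, $H\ge H_->1/2$, and $\log\log n=o(L)$.

There are three results, each a lower bound whose constant is attained by a test. First, if $T\to\infty$ and the drift is only known to be bounded, the minimax rate is $(L^3\log T)^{-1/2}$. Under a bound on its time-averaged $L^p$ norm, $2\le p<\infty$, the rate is $L^{-3/2}$. Second, if $T\to\infty$, the drift is $\gamma$-Hölder in mean square and $\log T/(2\gamma L)\to\tau$, the efficient information is multiplied by exactly $(1-\tau)_+^3$. Third, on a fixed horizon we find the whole limiting maximin power function for the bounded and $L^p$ classes.

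## 1. Introduction

For $H>1/2$, the sum of a Brownian motion and an independent fractional Brownian motion is a semimartingale exactly when $H>3/4$ (Cheridito, 2001). Above that threshold the fractional component can be rewritten as an adapted drift. Continuous-time econometrics usually leaves the drift of a price unspecified, so a test of

$$H_0:\ H\le\tfrac34\qquad\text{versus}\qquad H_1:\ H>\tfrac34$$

has to work at the point where the signal begins to resemble the nuisance.

The likelihood theory for this problem is parametric. Local asymptotic normality away from the boundary is studied by Cai and Shang (2026) and Cai, Shang and Zhang (2026), and for general Gaussian arrays by Chong and Mies (2025). The closest work is Cai, Shang, Xiao and Zhang (2026), henceforth CSXZ. At $H=3/4$ they obtain the efficient information $(3\sigma^4/64)\,TL^3$, both without drift and with linear mean reversion, and they build score tests on it. Chong, Delerue and Mies (2022) allow a general adapted drift and prove rate optimality on a fixed horizon. For independent components and $H>1/2$, their polynomial rates concern $H<3/4$. We know of no earlier lower bound that measures the cost of an unspecified drift at the boundary.

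Our starting point is that a small change $\delta$ in $H$, with a suitable change in $\sigma$, can be reproduced *exactly* on the sampling grid by a stationary Gaussian drift. The standard deviation of this drift is of order $\delta L^{3/2}$, whatever the horizon. A drift bounded by $K$ can copy it except when it exceeds $K$. Only these exceedances carry information, and they begin to matter when $\delta L^{3/2}\sqrt{\log T}$ is of order $K$. This is why $T$ is replaced by $\log T$. The test that attains the bound uses only those returns that follow an extreme value of a filter of past returns.

Several ingredients are classical. Least favourable pairs come from robust testing (Huber, 1965), and their duality with optimal procedures over convex classes follows Donoho (1994). Representing a Gaussian change of law by a causal drift goes back to Hitsuda (1968). Using extreme regressors to overcome a bounded nuisance is related to identification at infinity (Chamberlain, 1986). The work here lies in the exact construction at the critical point, and in controlling a rare-event statistic against a drift that may know the entire fractional path.

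Section 2 sets up the model and the test statistic, and Section 3 states the results. Section 4 proves the lower bounds. Section 5 expands the statistics, and Section 6 turns them into optimal tests. The appendix contains two elementary computations. No proof relies on the theorems of CSXZ.

## 2. Model setup, drift classes and the critical filter

### 2.1 The model

On a filtered probability space, let $W$ be an $(\mathcal F_t)$-Brownian motion, $B^H$ an $\mathcal F_0$-measurable fractional Brownian motion, and $b$ a progressively measurable process. Thus $B^H$ is independent of $W$. The drift may depend on the past of $W$, on all of $B^H$, on further randomness, and on $n$. We observe

$$X_t=\int_0^t b_u\,du+W_t+\sigma B^H_t \tag{1}$$

at the times $t_k=k\Delta$, $k\le n$. Put $T=n\Delta$, $L=\log(1/\Delta)$ and $\ell=\log n$. Throughout,

$$\Delta\to0,\qquad T\to T_\infty\in(0,\infty],\qquad \log\ell=o(L). \tag{A}$$

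This covers every design $\Delta=n^{-a}$ with $0<a\le1$. The parameter $\theta=(\sigma,H)$ is unknown in $\Theta=[\sigma_-,\sigma_+]\times[H_-,1)$, where $0<\sigma_-<\sigma_+$ and $1/2<H_-<3/4$. We write

$$\epsilon=H-\tfrac34,\qquad I(\sigma)=\frac{3\sigma^4}{64},\qquad \mathsf s_n(\theta)=\epsilon\sqrt{I(\sigma)L^3}.$$

The letter $G$ denotes a standard normal variable independent of everything else. Its distribution function is $\Phi$, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Norms of random variables are written $\|\cdot\|_q$, and Lebesgue norms $\|\cdot\|_{L^q}$.

### 2.2 Drift classes

We consider three kinds of restriction.

- $\mathcal B_\infty(K)$: $|b_t|\le K$ for all $t\le T$.
- $\mathcal B_p(K)$, for $2\le p<\infty$: $T^{-1}\int_0^T|b_t|^p\,dt\le K^p$ almost surely.
- $\mathcal C^\gamma(K)$, for $0<\gamma\le1$: $\|b_t\|_2\le K$ and $\|b_t-b_u\|_2\le K|t-u|^\gamma$ for all $t,u\le T$.

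Each implies $E\int_0^Tb^2\le K^2T$. The drift of a stationary mixed fractional Ornstein–Uhlenbeck process lies in $\mathcal C^{1/2}(K)$ for large $K$.

Fix $\alpha\in(0,1)$ and a class $\mathcal B$. A possibly randomized test $\psi$ has level $\alpha$ if $E\psi\le\alpha$ in every model (1) with $H\le3/4$ and $b\in\mathcal B$. The maximin power at separation $s>0$ is

$$\Pi_n(s;\mathcal B)=\sup_{\psi\text{ of level }\alpha}\ \inf\{E\psi:\ \mathsf s_n(\theta)\ge s,\ b\in\mathcal B\}.$$

The constant test shows that $\Pi_n\ge\alpha$.

### 2.3 The critical filter

Let $\beta_k=\sigma(B^H_{t_k}-B^H_{t_{k-1}})$. Then $\operatorname{Cov}(\beta_k,\beta_{k+j})=\sigma^2\Delta^{2H}r_H(j)$, where $r_H(0)=1$ and $r_H(j)=H(2H-1)\int_{-1}^1(1-|y|)(j+y)^{2H-2}dy>0$ for $j\ge1$. Hence, uniformly on $\Theta$ and in $j\ge1$,

$$r_H(j)=r_{3/4}(j)\,j^{2\epsilon}e^{O(\epsilon)},\qquad r_{3/4}(j)=\tfrac38j^{-1/2}\bigl(1+O(1/j)\bigr). \tag{2}$$

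Let $m$ be a power of two with $\eta:=m\Delta\to0$. A *filter* is a sequence $(a_j)$ that vanishes outside $1\le j\le m$ and has $\sum a_j^2=1$. With $T'=T-\eta$, define

$$Z_k=\frac1{\sqrt\Delta}\sum_ja_j(X_{t_{k-j}}-X_{t_{k-j-1}}),\qquad S_n(\phi)=\frac1{T'}\sum_{k=m+1}^n\phi(Z_k)(X_{t_k}-X_{t_{k-1}}),$$

$$\mu=\sigma^2\Delta^{2\epsilon}\sum_ja_jr_H(j).$$

Without drift, $\mu\Delta$ is the covariance between $Z_k$ and the next return. The following filter, constructed in the appendix, makes $\mu$ vanish at the boundary for every $\sigma$.

**Lemma 1.** *Suppose $\log m\asymp L$. For large $n$ there is a filter, depending only on $m$, such that $\sum a_j=0$ and*

$$|a_j|\le Cj^{-1/2},\qquad |a_{j+1}-a_j|\le Cj^{-3/2}\quad(1\le j<m), \tag{3}$$

$$\sum_{j\in\mathbb Z}|a_{j+d}-a_j|^{4/3}\le Cd^{1/3},\qquad \sum_{j\ge R}(a_{j+d}-a_j)^2\le C\frac dR\quad(1\le d\le R\le m). \tag{4}$$

*The first bound in (3) also holds at $j=m$. Whenever $\epsilon L=O(1)$,*

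$$\mu=\epsilon\sqrt{I(\sigma)(\log m)^3}\,\bigl(e^{O(\epsilon L)}+o(1)\bigr). \tag{5}$$

## 3. Main asymptotic results

Assumption (A) is in force in all statements.

### 3.1 Long horizons

**Theorem 2.** *Let $T\to\infty$, $K>0$ and $2\le p\le\infty$. Put*

$$s_n^*=\frac{2K}{\sqrt{2\log T}}\quad(p=\infty),\qquad s_n^*=\frac{2K}{\|G\|_p}\quad(p<\infty).$$

*Then $\Pi_n(cs_n^*;\mathcal B_p(K))$ tends to $\alpha$ if $0<c<1$, and to $1$ if $c>1$.*

For a bounded drift, the sharp detection boundary is therefore

$$H-\frac34=8\sqrt{\frac23}\;\frac{K}{\sigma^2\sqrt{L^3\log T}}.$$

When $\Delta=n^{-a}$ with $0<a<1$, this is of order $(\log n)^{-2}$, whereas the parametric rate is polynomial in $n$. Regularity of the drift can restore the parametric rate, but in general not its constant.

**Theorem 3.** *Let $T\to\infty$, $K>0$, $0<\gamma\le1$ and $\log T/(2\gamma L)\to\tau\in[0,\infty]$. For every $h>0$,*

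$$\Pi_n\bigl(h/\sqrt T;\ \mathcal C^\gamma(K)\bigr)\to\Phi\bigl(h(1-\tau)_+^{3/2}-z_{1-\alpha}\bigr).$$

The local power $\Phi(h-z_{1-\alpha})$ of CSXZ thus survives if and only if $\tau=0$. At the Ornstein–Uhlenbeck regularity $\gamma=1/2$, the design $\Delta=n^{-2/3}$ retains one eighth of the information. The design $\Delta=n^{-1/2}$, used in their second simulation, retains a vanishing fraction.

### 3.2 Fixed horizons

Define

$$d_p(s)=\inf\bigl\{\|sG-f(G)\|_2:\ \|f(G)\|_p\le2K\bigr\}.$$

In particular $d_2(s)=(s-2K)_+$ and $d_\infty(s)=\|(s|G|-2K)_+\|_2$.

**Theorem 4.** *Let $T_\infty<\infty$, $K\ge0$ and $2\le p\le\infty$. For every $s>0$,*

$$\Pi_n(s;\mathcal B_p(K))\to\Phi\bigl(\sqrt{T_\infty}\,d_p(s)-z_{1-\alpha}\bigr).$$

### 3.3 How much drift the parametric tests tolerate

The next result applies to every test with the local power function stated by CSXZ.

**Corollary 5.** *Let $T\to\infty$ and $\sigma\in(\sigma_-,\sigma_+)$. For each $h>0$ let $\theta_{n,h}=(\sigma_{n,h},\,3/4+h/\sqrt{TL^3})$ with $\sigma_{n,h}\to\sigma$. Suppose that tests $\psi_n$ satisfy $\lim_{h\to\infty}\liminf_nE_{\theta_{n,h}}\psi_n=1$ in the model without drift. If $K_n\sqrt T\to\infty$, their size over $H=3/4$ and $b\in\mathcal B_\infty(K_n)$ tends to one.*

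*If instead $K_n\sqrt T\to0$, drifts in $\mathcal B_\infty(K_n)$ change the law of the data by $o(1)$ in total variation.*

## 4. Technical proof of the lower bounds

### 4.1 Changing the Hurst index by a drift

For $Y=W+\sigma B^H$ we have $\operatorname{Var}\int f\,dY=\frac1{2\pi}\int|\hat f|^2F$. Here $F(u)=1+\sigma^2c_H|u|^{1-2H}$ and $c_H=\Gamma(2H+1)\sin(\pi H)$.

Fix $\sigma\in(\sigma_-,\sigma_+)$, $\tau\in[0,1]$ and a sequence $\kappa_n\to\kappa:=\sigma^2c_{3/4}$. Since $c_{3/4}^2=9\pi/32$, we have $\kappa^2/(6\pi)=I(\sigma)$. Put $u_*=\Delta^{-(1+\tau)/2}$. For small $x\ge0$, let $\theta_x=(\sigma_x,3/4+x)$ be the parameter with spectral density

$$F_x(u)=1+\kappa_n|u|^{-1/2}(|u|/u_*)^{-2x}.$$

If $xL\to0$, then $\sigma_x\to\sigma$, so $\theta_x\in\Theta$ for large $n$.

**Proposition 6.** *Let $x,y\ge0$ satisfy $(x+y)L\to0$ and $\delta:=|x-y|>0$. Under a probability $Q$, let $Y=W'+\sigma_xB^{3/4+x}$ be a two-sided mixed fractional Brownian motion. For large $n$ there is a centered stationary Gaussian process $D$, a one-sided linear filter of $dY$, with the following properties.*

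1. *On the grid, $Y_t+\int_0^tD_u\,du$ has exactly the law of the driftless model with parameter $\theta_y$.*
2. *$\varsigma^2:=\operatorname{Var}D_0=O(\delta^2L^3)$. If $\tau=0$, then $\varsigma^2\sim I(\sigma)\delta^2L^3$.*
3. *Let $1\le U\le1/\Delta$ with $\log U/L\to\tau$, and put $D^U_t=D_t-\int_0^\infty Ue^{-Uv}D_{t-v}\,dv$. Then $\operatorname{Var}D^U_0\le\bigl(I(\sigma)(1-\tau)^3+o(1)\bigr)\delta^2L^3$.*
4. *The covariance functions of $D$ and $D^U$ both satisfy $T^{-1}\int_0^T|\mathrm{cov}(t)|\,dt=O(\delta^2L^2)$.*

*Proof.* **Aliasing.** Let $u_k=u+2\pi k/\Delta$. The law of the sampled increments depends on a spectral density $F$ only through $\sum_kF(u_k)/u_k^2$ on the band $|u|\le\pi/\Delta$. Set $\tilde F=F_x$ off the band, and on the band set

$$\tilde F(u)=F_y(u)+\sum_{k\ne0}\frac{u^2}{u_k^2}(F_y-F_x)(u_k).$$

Then $\tilde F$ and $F_y$ give the same sampled law. For $|v|\ge\pi/\Delta$ we have $|F_y-F_x|(v)\le C\delta|v|^{-1/2}\log|v|$. Hence $\tilde F=F_y+O(\delta L\sqrt\Delta)$ on the band, and in particular $\tilde F\ge1/2$.

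Let $\chi=\log(\tilde F/F_x)$, an even function supported in the band. From

$$\partial_x\log F_x=-2\log(|u|/u_*)\,\frac{F_x-1}{F_x}$$

we obtain

$$|\chi(u)|\le C\delta\,\bigl(L+\bigl|\log|u|\bigr|\bigr)\min(1,|u|^{-1/2}). \tag{6}$$

We also obtain, uniformly on $1\le|u|\le\pi/\Delta$,

$$|\chi(u)|=(2\kappa+o(1))\,\delta\,|u|^{-1/2}\bigl|\log(|u|/u_*)\bigr|+O\bigl(\delta L(|u|^{-1}+\sqrt\Delta)\bigr).$$

Therefore $\|\chi\|_{L^2}^2=O(\delta^2L^3)$, and $\|\chi\|_{L^q}=O(\delta L)$ for $2<q<\infty$. For $U$ as in part 3,

$$\frac1{4\pi}\int_{|u|>U}\chi^2=\frac{2\kappa^2\delta^2}{\pi}\int_{\log U}^L(t-\log u_*)^2dt+o(\delta^2L^3)=\bigl(I(\sigma)(1-\tau)^3+o(1)\bigr)\delta^2L^3. \tag{7}$$

**Causal factorization.** Let $\check\chi$ be the inverse Fourier transform of $\chi$, and put $\chi^+(u)=\int_0^\infty e^{-iut}\check\chi(t)\,dt$. Then $2\operatorname{Re}\chi^+=\chi$ and $\|\chi^+\|_{L^2}^2=\frac12\|\chi\|_{L^2}^2$. The Hilbert transform is bounded on $L^q$ (M. Riesz), so $\|\chi^+\|_{L^q}=O(\delta L)$ for $2<q<\infty$.

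Put $\bar F=\max(F_x,\tilde F)=F_x\max(1,e^\chi)$. Taylor's formula and $F_x\ge1$ give

$$|e^{\chi^+}-1|^2F_x\le|\chi^+|^2\bar F,\qquad |e^{\chi^+}-1-\chi^+|^2\le|\chi^+|^4\bar F. \tag{8}$$

For large $n$, $\bar F-1$ is at most $C|u|^{-3/5}$ on $|u|\le1$ and at most $C|u|^{-1/2}$ elsewhere. It is thus bounded in $L^{3/2}$ on the first set and in $L^3$ on the second. Hölder's inequality yields

$$\int|\chi^+|^2(\bar F-1)=O(\delta^2L^2),\qquad \int|\chi^+|^4\bar F=O(\delta^4L^4). \tag{9}$$

The function $e^{\chi^+}$ is outer in the lower half-plane, and $e^{\chi^+}-1\in L^2$ by (8) and (9). Smirnov's theorem says that a function of the Smirnov class with $L^2$ boundary values belongs to the Hardy space $H^2$. By the Paley–Wiener theorem, $e^{\chi^+}-1$ is then the Fourier transform of an $L^2$ kernel on $(0,\infty)$. The kernel is real because $\chi$ is real and even.

Let $D$ be $dY$ filtered by this kernel. It is adapted and mean-square continuous, so it has a progressively measurable version. The noise $dY+D\,dt$ has spectral density $|e^{\chi^+}|^2F_x=\tilde F$. This proves part 1.

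**Variances.** The spectral density of $D$ is $|e^{\chi^+}-1|^2F_x$. By (8) and (9),

$$\varsigma^2=\frac1{4\pi}\|\chi\|_{L^2}^2+o(\delta^2L^3).$$

Part 2 follows from (6) and, when $\tau=0$, from (7) with $U=1$.

Passing from $D$ to $D^U$ multiplies the spectral density by $u^2/(U^2+u^2)$. Split $\chi=\chi_1+\chi_2$ with $\chi_1=\chi1_{|u|\le U}$. Integration by parts gives

$$iu\chi_1^+(u)=\check\chi_1(0)+\int_0^\infty e^{-iut}\check\chi_1'(t)\,dt.$$

By (6), the constant is $O(\delta L\sqrt U)$, and the integral has $L^2$ norm at most $\|u\chi_1\|_{L^2}=O(\delta LU)$. So $u\chi_1^+/\sqrt{U^2+u^2}$ has $L^2$ norm $O(\delta L)$. Since $\|\chi_2^+\|_{L^2}^2=\frac12\|\chi_2\|_{L^2}^2$, part 3 follows from (7)–(9).

Finally, both spectral densities are at most $|\chi^+|^2+|\chi^+|^2(\bar F-1)$. Each is therefore the sum of a function with $L^2$ norm $O(\delta^2L^2)$ and a function with $L^1$ norm $O(\delta^2L^2)$. The corresponding parts of the covariance are $O(\delta^2L^2)$ in $L^2$ and in $L^\infty$, respectively. As $T$ is bounded below, part 4 follows. ∎

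### 4.2 Replacing the drift by an admissible one

Let $\Psi_\rho(a)=\Phi(\Phi^{-1}(a)+\rho)$. This function is increasing and continuous on $[0,1]$, and $\Psi_\rho\circ\Psi_{\rho'}=\Psi_{\rho+\rho'}$. Write $E_{\theta_y}$ for expectation in the driftless model.

**Lemma 7.** *In the setting of Proposition 6, fix $\rho>0$. Let $b$ be progressively measurable with square-integrable paths, and suppose that*

$$Q\Bigl(\int_0^T(D_t-b_t)^2dt\ge\rho^2\Bigr)\to0. \tag{10}$$

*Then there are a probability $P\sim Q$ with $E_Q(dP/dQ)^2\le e^{\rho^2}$, and a model (1) under $P$ with parameter $\theta_x$ and drift $b$, such that uniformly over tests*

$$\Psi_{-\rho}(E_{\theta_y}\psi)-o(1)\le E_P\psi(X)\le\Psi_\rho(E_{\theta_y}\psi)+o(1).$$

*Proof.* Let $e=D-b$ until $\int_0^t(D-b)^2$ reaches $\rho^2$, and $e=0$ afterwards. Define

$$\frac{dP}{dQ}=\exp\Bigl(-\int_0^Te\,dW'-\frac12\int_0^Te^2\Bigr).$$

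The second moment bound follows from $\int e^2\le\rho^2$. By Girsanov's theorem, $W=W'+\int_0^\cdot e$ is a $P$-Brownian motion, and $P=Q$ on $\mathcal F_0$. So $X=\int_0^\cdot b+W+\sigma_xB^{3/4+x}$ is a model (1) under $P$. Off the event in (10) it equals $Y+\int_0^\cdot D$. Hence $E_Q\psi(X)=E_{\theta_y}\psi+o(1)$.

Put $M=-\int_0^Te\,dW'+(\rho^2-\int_0^Te^2)^{1/2}G$. Then $E_Qe^{\lambda M}=e^{\lambda^2\rho^2/2}$ for all real $\lambda$, so $M\sim\mathcal N(0,\rho^2)$. Also $E_P\psi(X)=E_Q[\psi(X)e^{M-\rho^2/2}]$. By the Neyman–Pearson lemma, this lies between $\Psi_{-\rho}(E_Q\psi(X))$ and $\Psi_\rho(E_Q\psi(X))$. ∎

### 4.3 Final proof of the lower bounds

**Theorems 2 and 4.** Let $s_n$ be the separation under study. Take $\tau=0$ and $\kappa_n=\kappa$. By continuity, choose $\epsilon\sim s_n/\sqrt{I(\sigma)L^3}$ with $\mathsf s_n(\theta_\epsilon)=s_n$. Apply Proposition 6 with $y=\epsilon/2$, once for $x=0$ and once for $x=\epsilon$. In both cases $\varsigma\sim s_n/2$.

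Suppose that in both cases some $b\in\mathcal B_p(K)$ satisfies (10). Two applications of Lemma 7 then give

$$\limsup_n\Pi_n(s_n;\mathcal B_p(K))\le\Psi_{2\rho}(\alpha). \tag{11}$$

To find such drifts we use the following law of large numbers. If $\|g(G)\|_2<\infty$, then

$$\frac1T\int_0^Tg(D_t/\varsigma)\,dt\to Eg(G)\quad\text{in }Q\text{-probability}. \tag{12}$$

Indeed, the Hermite expansion of $g$ gives $|\operatorname{Cov}(g(D_0/\varsigma),g(D_t/\varsigma))|\le\|g(G)\|_2^2\,|\mathrm{cov}(t)|/\varsigma^2$. By part 4, the variance in (12) is $O(1/L)$.

*Theorem 2 with $p=\infty$ and $c<1$.* Let $b$ be $D$ clipped to $[-K,K]$. Since $E(|G|-a)_+^2\le e^{-a^2/2}$ for $a\ge0$,

$$E_Q\int_0^T(D-b)^2\le T\varsigma^2e^{-K^2/(2\varsigma^2)}. \tag{13}$$

The right side is $T^{1-c^{-2}+o(1)}\to0$. So (11) holds for every $\rho>0$.

*Theorem 2 with $p<\infty$ and $c<1$.* Let $b=D$, switched off once $\int|b|^p$ reaches $K^pT$. By (12), $T^{-1}\int_0^T|D|^p\to(cK)^p<K^p$. So $b=D$ on $[0,T]$ with probability tending to one, and (11) again holds for every $\rho>0$.

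*Theorem 4.* Choose a bounded $f$ with $\|f(G)\|_p<2K$ and $\|sG-f(G)\|_2$ arbitrarily close to $d_p(s)$. If $K=0$, take $f=0$. Let $b_t=\frac12f(D_t/\varsigma)$, switched off as above when $p<\infty$. By (12),

$$\int_0^T(D-b)^2\to\tfrac14T_\infty\|sG-f(G)\|_2^2.$$

Hence (11) holds whenever $2\rho>\sqrt{T_\infty}\,d_p(s)$.

**Theorem 3.** Replace $\tau$ by $\min(\tau,1)$. Take $\kappa_n=\kappa$, $x=0$ and $y=\epsilon$, where $\mathsf s_n(\theta_\epsilon)=h/\sqrt T$. Then $\varsigma^2=O(1/T)$. Put

$$U=\min\{(T/\log T)^{1/(2\gamma)},\,1/\Delta\},\qquad b=D-D^U.$$

Under $Q$, the process $b$ is centered Gaussian, $\|b_t\|_2\le\varsigma$, and $b'=UD^U$. Hence

$$\|b_t-b_u\|_2\le2\varsigma\min(1,U|t-u|)\le2\varsigma U^\gamma|t-u|^\gamma,\qquad \varsigma U^\gamma\to0.$$

By the Cauchy–Schwarz inequality, passing to the measure $P$ of Lemma 7 multiplies these second moments by at most $\sqrt3\,e^{\rho^2/2}$. So $b\in\mathcal C^\gamma(K)$ under $P$ for large $n$.

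By parts 3 and 4, $\int_0^T(D^U)^2$ has mean at most $h^2(1-\tau)^3+o(1)$ and variance $O(T^2\varsigma^2\epsilon^2L^2)=O(1/L)$. Thus (10) holds for every $\rho>h(1-\tau)^{3/2}$. Lemma 7 bounds the power of a level-$\alpha$ test at the driftless alternative $\theta_\epsilon$ by $\Psi_\rho(\alpha)+o(1)$.

**Corollary 5.** Take $\tau=0$, $x=0$ and $y=h/\sqrt{TL^3}$, and choose $\kappa_n$ so that $\theta_y=\theta_{n,h}$. Then $\varsigma^2=O(1/T)$, so (13) with $K=K_n$ tends to zero. By Lemma 7 with arbitrarily small $\rho$, the size is at least $E_{\theta_{n,h}}\psi_n-o(1)$. Now let $h\to\infty$. For the second claim, Girsanov's theorem bounds the relative entropy by $K_n^2T/2$, and Pinsker's inequality applies. ∎

## 5. Technical proof of the expansions of the statistics

All estimates in this section hold along arbitrary sequences of admissible models. Sums over $k$ run over $m<k\le n$.

Let $g_k(t)=a_{k-i}/\sqrt\Delta$ for $t\in(t_{i-1},t_i]$. This function has unit $L^2$ norm and is supported in $[t_{k-1}-\eta,t_{k-1}]$. We have

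$$Z_k=\xi_k+V_k+A_k,\qquad \xi_k=\int g_k\,dW,\quad V_k=\sigma\int g_k\,dB^H,\quad A_k=\int g_kb\,dt.$$

The $\xi_k$ are standard normal and $m$-dependent. Also $EV_k\beta_k=\mu\Delta$, and $\Delta\sum A_k^2\le\eta\int_0^Tb^2$. We write $Z_t,\xi_t,V_t,A_t$ for the step processes that take the $k$th value on $(t_{k-1},t_k]$ and vanish on $[0,\eta]$.

Let $f$ be a step function on the grid, supported in an interval of length at most one. Then

$$\Bigl\|\int f\,dB^H\Bigr\|_2\le C\|f\|_{L^2}\ \text{ on }\Theta,\qquad \Bigl\|\int f\,dB^H\Bigr\|_2\le C\|f\|_{L^{4/3}}\ \text{ if }\epsilon L=O(1). \tag{14}$$

The first bound holds because, by (2), the relevant covariance matrix has row sums $O(\Delta)$. For the second, (2) reduces the claim to $H=3/4$. There it is the Hardy–Littlewood–Sobolev inequality $\iint|f(t)f(u)||t-u|^{-1/2}\le C\|f\|_{L^{4/3}}^2$.

A quadratic form in independent standard normals has variance at most twice the squared Frobenius norm of its matrix. Since the covariances of $\beta$ are positive and $T^{2H}\le CT^2$, this gives

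$$\operatorname{Var}\sum_kV_k\beta_k\le2\sum_{k,l}\operatorname{Cov}(V_k,V_l)\operatorname{Cov}(\beta_k,\beta_l)\le CT^2\max_k\operatorname{Var}V_k. \tag{15}$$

### 5.1 Linear weights

**Proposition 8.** *(a) For any filter, any $\theta\in\Theta$ and any drift with $E\int_0^Tb^2\le K^2T$, we have $S_n(\mathrm{id})=\mu+O_P(1)$.*

*(b) Use the filter of Lemma 1. Suppose $b\in\mathcal C^\gamma(K)$, $\epsilon L=O(1)$, $T\to\infty$, $\log T=O(L)$, $\eta L\to0$ and $\eta^\gamma\sqrt T\to0$. Then $\sqrt T\,(S_n(\mathrm{id})-\mu)\to\mathcal N(0,1)$ in law.*

*Proof.* With $\Gamma^0_t=\sum_kg_k(t)\beta_k$,

$$T'S_n(\mathrm{id})=\sum_kV_k\beta_k+\int_0^T(Z_t+\Gamma^0_t)(dW_t+b_t\,dt).$$

By (14), $V_k$ and $\Gamma_t^0$ have bounded variances. So the integral is $O_P(T)$, and (15) proves (a).

In (b), (3) and (14) show that these variances are $O(\sqrt\eta)$. Moreover $\|g_k\|_{L^1}\le\sqrt\eta$, and $u^{2\epsilon}\asymp1$ on $[\Delta,T]$. Hence $|\operatorname{Cov}(V_k,V_l)|\le C\eta|t_k-t_l|^{-1/2}$ for $|k-l|>2m$. The first inequality in (15) gives

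$$\operatorname{Var}\sum V_k\beta_k\le C\eta T\bigl(1+\log(T/\eta)\bigr)=o(T).$$

The $dW$ integral equals $\int\xi_t\,dW_t+o_P(\sqrt T)$. By $m$-dependence, $T^{-1}\int\xi_t^2dt\to1$ in probability, so the martingale central limit theorem applies.

It remains to show that the $b\,dt$ integral is $O_P(T\eta^\gamma)$. Since $\int g_k=0$, we have $\|A_k\|_2\le C\eta^{1/2+\gamma}$, which handles $\int A_tb_t\,dt$.

Let $J_t=\int_0^t(\xi_u+V_u+\Gamma^0_u)\,du$. Because $\sum a_j=0$, $J_t$ is a sum of three integrals of step functions against $W$ or $B^H$. Each step function is bounded by $C\sqrt\eta$ and supported in at most two intervals of length $O(\eta)$. By (14), $\|J_t\|_2\le C\eta$.

Now freeze $b$ at the left endpoints of consecutive intervals of length $\eta$. This changes $\int b\,dJ$ by $O(T\eta^\gamma)$ in $L^1$. Summation by parts bounds the frozen integral in $L^1$ by $C\eta+C(T/\eta)\,\eta^{1+\gamma}=O(T\eta^\gamma)$. ∎

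### 5.2 Nonlinear weights

The sum $\sum\phi(Z_k)\beta_k$ cannot be bounded term by term, since $\beta_k/\Delta$ is of order $\Delta^{-1/4}$. We use a discrete form of the inequality of Young (1936) at the borderline exponents $1/4$ and $3/4$. It is proved in the appendix.

**Lemma 9.** *Let $R\le n$ be a power of two, let $q\ge1$, and let $\mathcal I$ consist of at most $R$ consecutive indices. Suppose that $|\sum_{k\in\mathcal J}\beta_k|\le\ell(|\mathcal J|\Delta)^{3/4}$ almost surely for every subinterval $\mathcal J\subset\mathcal I$. If $\|f_k\|_q\le N$ and $\|f_k-f_l\|_q\le N(|k-l|/R)^{1/4}$ on $\mathcal I$, then*

$$\Bigl\|\sum_{k\in\mathcal I}f_k\beta_k\Bigr\|_q\le CN\ell^2(R\Delta)^{3/4}.$$

**Proposition 10.** *Use the filter of Lemma 1 with $\ell^{-24}/2<\eta\le\ell^{-24}$, and suppose $\epsilon L=O(1)$. Let $\phi=\phi_n$ be odd and $C^2$, with $\phi,\phi',\phi''$ bounded uniformly in $n$, and let $\phi$ vanish on $[-z,z]$. Assume one of the following:*

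- *(a) $z=0$ and $b\in\mathcal B_2(K)$;*
- *(b) $0\le z\le\sqrt{2\ell}$ and $b\in\mathcal B_\infty(K)$.*

*Put $\varpi=P(|G|>z)$ and $\mathcal R_n=\ell^{-2}(T\varpi+\sqrt{T\varpi})$. Then*

$$\sum_k\phi(Z_k)\beta_k=T'\mu\,E\phi'(G)+O_P(\mathcal R_n), \tag{16}$$

$$\int_0^T|\phi(Z_t)|^qdt=T'E|\phi(G)|^q+O_P(\mathcal R_n)\qquad(1\le q\le2). \tag{17}$$

*Proof.* By (A), $\log m\sim L$. We will use the bounds

$$\varpi\ge n^{-2},\qquad P(|G|>z-2\ell^{-5})\le C\varpi. \tag{18}$$

**Step 1: conditioning.** Let $\Omega_n$ be the event that, whenever $d=|k-l|\le m$,

$$\sigma|B^H_{t_k}-B^H_{t_l}|\le\ell(d\Delta)^{3/4},\qquad |V_k-V_l|\le\ell(d\Delta)^{1/4},\qquad |V_k|\le\ell\eta^{1/4}\le\ell^{-5}.$$

By (3), (4) and (14), each threshold is at least $\ell/C$ standard deviations. Hence $P(\Omega_n^c)\le Cn^2e^{-\ell^2/C}\to0$. Since $\Omega_n\in\mathcal F_0$, conditioning on it leaves $W$ a Brownian motion and preserves the constraint on $b$. Moments below are conditional on $\Omega_n$, except in the use of (15).

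**Step 2: Itô's formula.** Put $\bar\phi(v)=E\phi(v+G)$, $v_k(t)=\int_t^Tg_k^2$, and

$$\zeta_k(t)=V_k+\int_0^tg_k\,(dW+b\,du)+\sqrt{v_k(t)}\,G.$$

Let $E_G$ denote integration over $G$ alone. Apply Itô's formula to $E_G\phi(\zeta_k(t))$. The heat equation cancels the second-order term. Multiplying by the $\mathcal F_0$-measurable variable $\beta_k$ and summing, we get

$$\sum_k\phi(Z_k)\beta_k=\sum_k\bar\phi(V_k)\beta_k+\int_0^T\Gamma_t\,(dW_t+b_t\,dt),\qquad \Gamma_t=E_G\sum_kg_k(t)\phi'(\zeta_k(t))\beta_k. \tag{19}$$

**Step 3: the integral in (19).** Fix $t\in(t_{i-1},t_i]$ and a power of two $R\le m$. Consider indices $k,l$ whose lags $k-i$ and $l-i$ lie in $[R,2R)\cap[1,m]$, and put $d=|k-l|$. By (3) and (4),

$$|g_k(t)|\le\frac C{\sqrt{R\Delta}},\qquad |g_k(t)-g_l(t)|\le\frac{Cd/R}{\sqrt{R\Delta}},\qquad \int_0^t(g_k-g_l)^2+|v_k(t)-v_l(t)|\le C\frac dR.$$

Write $\zeta_k(t)=\zeta_k^0+e_k$ with $e_k=V_k+\int_0^tg_kb$, so that $\zeta^0_k$ is standard normal. With $\bar b_t=(\int_{(t-\eta)_+}^tb^2)^{1/2}$,

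$$\|\zeta^0_k-\zeta^0_l\|_2\le C(d/R)^{1/2},\qquad |e_k|\le\ell^{-5}+\bar b_t,\qquad |e_k-e_l|\le C(d/R)^{1/4}(1+\bar b_t).$$

We apply Lemma 9 to $f_k=g_k(t)\phi'(\zeta_k(t))$ and sum over $R$. Averaging over $G$ does not increase the norms.

In case (a), $\phi'$ is bounded and Lipschitz. So we may take $q=2$ and $N=C(R\Delta)^{-1/2}(1+\|\bar b_t\|_2)$. This gives $\|\Gamma_t\|_2\le C\ell^2\eta^{1/4}(1+\|\bar b_t\|_2)$. Since $\int\bar b_t^2dt\le\eta K^2T$, we obtain $E\int\Gamma_t^2dt\le C\ell^{-8}T$.

In case (b), $|e_k|\le2\ell^{-5}$ for large $n$. By (18), $f_k$ and $f_l$ both vanish outside an event $\mathcal E$ of probability $O(\varpi)$. For a centered Gaussian variable $\zeta$ and $q\in\{1,2\}$,

$$\|\zeta1_{\mathcal E}\|_q\le C\sqrt\ell\,\|\zeta\|_2\,\varpi^{1/q}.$$

This follows by splitting at $|\zeta|=4\sqrt\ell\,\|\zeta\|_2$ and using $\varpi\ge n^{-2}$. Applying it to $\zeta_k^0-\zeta_l^0$, we may take $N=C\sqrt\ell\,(R\Delta)^{-1/2}\varpi^{1/q}$. This gives $\|\Gamma_t\|_q\le C\ell^{-3}\varpi^{1/q}$ for $q=1,2$.

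In both cases the Itô isometry bounds $\int\Gamma\,dW$. The term $\int\Gamma b\,dt$ is bounded by the Cauchy–Schwarz inequality in case (a), and by $K\int|\Gamma|$ in case (b). So the integral in (19) is $O_P(\mathcal R_n)$.

**Step 4: the sum in (19).** The function $\phi_0(v)=\bar\phi(v)-vE\phi'(G)$ and its derivative vanish at $0$. By (18), $|\phi_0''|\le C\varpi$ on $[-\ell^{-5},\ell^{-5}]$, so $\phi_0$ has Lipschitz constant $C\varpi\ell^{-5}$ there.

Apply Lemma 9 to $f_k=\phi_0(V_k)$ on blocks of $m$ indices, with $N=C\varpi\ell^{-4}\eta^{1/4}$. Each block contributes $O(\varpi\ell^{-2}\eta)$, so $\sum\phi_0(V_k)\beta_k=O_P(\ell^{-2}T\varpi)$. By (15), $\sum V_k\beta_k=T'\mu+O_P(\eta^{1/4}T)$. Since $|E\phi'(G)|\le C\varpi$, this proves (16).

**Step 5: proof of (17).** The function $|\phi|^q$ is bounded and Lipschitz, and it vanishes on $[-z,z]$. Replacing $Z_k$ by $\xi_k$ therefore changes the integral by $O_P(\ell^{-5}T\varpi)$. In case (a) this uses $\Delta\sum A_k^2\le\eta K^2T$, and in case (b) it uses (18). By $m$-dependence, $\Delta\sum|\phi(\xi_k)|^q$ has variance $O(\eta T\varpi)$. ∎

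## 6. Boundary tests that attain the bounds

We now complete the proofs of Theorems 2–4. None of the tests estimates $\sigma$ or the drift.

### 6.1 Localization

Take $m$ as in Proposition 10. Let $S_n^0$ be $S_n(\mathrm{id})$ for the filter $a_j\propto j^{-1/2}$. By Proposition 8(a) and (2), uniformly on $\Theta$,

$$S_n^0=\mu^0+O_P(1),\qquad \frac{\mu^0}{\sqrt L}\asymp\frac1L\sum_{j\le m}\frac{(j\Delta)^{2\epsilon}}j.$$

The last expression is at least $1-o(1)$ when $\epsilon\le0$, and at most $1+o(1)$ when $\epsilon\ge0$. It tends to infinity if $\epsilon L\to-\infty$, as the terms $j\le\sqrt m$ show. For $\epsilon>0$ it is at most $1/(2\epsilon L)$, so it tends to zero if $\epsilon L\to\infty$.

Choose $0<c_1<c_2$ so that, for large $n$, $\mu^0\ge2c_1\sqrt L$ under the null and $\mu^0\le\frac12c_2\sqrt L$ under the alternative. Reject if $S^0_n<c_1\sqrt L$, accept if $S_n^0>c_2\sqrt L$, and otherwise use the main test described below.

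This first stage errs with probability $o(1)$. If $|\epsilon|L\to\infty$, it decides correctly with probability $1-o(1)$. By passing to subsequences, it therefore suffices to analyze the main test along sequences of models for which $\epsilon L$ has a finite limit. Along such sequences, (5) gives, for any bounded separation $s_n$ and large $n$,

$$\mu\le0\ \text{ under the null},\qquad \mu\ge(1-o(1))\Bigl(\frac{\log m}L\Bigr)^{3/2}s_n\ \text{ under the alternative}. \tag{20}$$

For the second inequality, note that $\mu\to\infty$ if the limit of $\epsilon L$ is positive.

### 6.2 Bounded and $L^p$ drifts

Let $p'\in[1,2]$ be conjugate to $p$. Proposition 10 and Hölder's inequality give

$$S_n(\phi)=\mu E\phi'(G)+\frac1{T'}\int_0^T\phi(Z_t)\,dW_t+\mathrm{Bias}_n+O_P(\mathcal R_n/T), \tag{21}$$

$$|\mathrm{Bias}_n|\le K\frac T{T'}\Bigl(\frac1T\int_0^T|\phi(Z_t)|^{p'}dt\Bigr)^{1/p'}.$$

**Theorem 2 with $p=\infty$ and $c>1$.** Put $s_n=cs_n^*$. Choose $c'\in(1/c,1)$ and set

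$$z=c'\sqrt{2\log T},\qquad \phi(x)=\operatorname{sign}(x)\,\frac{(|x|-z)_+^3}{1+(|x|-z)_+^3}.$$

Then $T\varpi=T^{1-c'^2+o(1)}$. Restricting to $|G|>z+1/z$ shows that $E|\phi(G)|\ge\varpi/(Cz^3)$.

By (17) with $q=2$, the martingale term in (21) is $O_P(\sqrt{\varpi/T})$. Now $z^3=O(\ell^{3/2})$ and $z^3=T^{o(1)}$. So both the martingale term and the remainder are $o_P(E|\phi(G)|)$. Using (17) with $q=1$ for the bias, we get

$$|S_n(\phi)-\mu E\phi'(G)|\le(K+o_P(1))\,E|\phi(G)|.$$

Gaussian integration by parts gives $E\phi'(G)=E[G\phi(G)]\ge zE|\phi(G)|$. Hence

$$\tfrac12s_nE\phi'(G)\ge cc'K\,E|\phi(G)|,\qquad cc'>1.$$

Reject when $S_n(\phi)>\frac12s_nE\phi'(G)$. By (20), both error probabilities tend to zero.

**A dual formula.** The set $\{f:\|f(G)\|_p\le2K\}$ is closed and convex in Gaussian $L^2$, and its support function is $2K\|\phi(G)\|_{p'}$. Therefore

$$d_p(s)=\sup_{\|\phi(G)\|_2\le1}\bigl\{sE[G\phi(G)]-2K\|\phi(G)\|_{p'}\bigr\}. \tag{22}$$

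The functional is continuous in $L^2$, and it does not decrease when $\phi$ is replaced by its odd part. We may thus restrict the supremum to odd, smooth, compactly supported $\phi$. For these, $E[G\phi(G)]=E\phi'(G)$.

**Theorem 2 with $p<\infty$ and $c>1$.** Here $s=cs_n^*$ satisfies $s\|G\|_p>2K$, so $d_p(s)>0$. By (22) there is a fixed $\phi$ with $\frac12sE\phi'(G)>K\|\phi(G)\|_{p'}$. By (17) and (21),

$$|S_n(\phi)-\mu E\phi'(G)|\le K\|\phi(G)\|_{p'}+o_P(1).$$

The same rejection rule again has vanishing error probabilities. This completes the proof of Theorem 2. ∎

**Theorem 4.** If $d_p(s)=0$, use the constant test. Otherwise take $\phi$ nearly optimal in (22), with $\|\phi(G)\|_2=1$. Then $E\phi'(G)>0$. For $\alpha'<\alpha$, reject when

$$S_n(\phi)>K\|\phi(G)\|_{p'}+z_{1-\alpha'}/\sqrt T.$$

By (17), the quadratic variation of $\int\phi(Z_t)\,dW_t$ tends to $T_\infty$ in probability. The integral is therefore asymptotically $\mathcal N(0,T_\infty)$.

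By (20) and (21), the size is at most $\alpha'+o(1)$, so the test has level $\alpha$ for large $n$. Its power is at least

$$\Phi\Bigl(\sqrt{T_\infty}\,\bigl\{sE\phi'(G)-2K\|\phi(G)\|_{p'}\bigr\}-z_{1-\alpha'}\Bigr)-o(1).$$

Optimizing over $\phi$ and letting $\alpha'\uparrow\alpha$ completes the proof. ∎

### 6.3 Hölder drifts

**Theorem 3.** If $\tau\ge1$, the constant test attains the bound. If $\tau<1$, use the filter of Lemma 1 with

$$\eta\asymp\ell^{-24}\,T^{-1/(2\gamma)},\qquad\text{so that}\quad\log m\sim(1-\tau)L.$$

Reject when $\sqrt T\,S_n(\mathrm{id})>z_{1-\alpha'}$, where $\alpha'<\alpha$. The conditions of Proposition 8(b) hold. By (20), the size is at most $\alpha'+o(1)$ and the power is at least $\Phi(h(1-\tau)^{3/2}-z_{1-\alpha'})-o(1)$. Let $\alpha'\uparrow\alpha$. ∎

## 7. Conclusion

The two factors in the critical information $TL^3$ respond differently to an unknown drift. The rate $L^{-3/2}$ survives for bounded and $L^p$ drifts, even on a fixed horizon. The factor $T$ depends on what is known about the drift. It becomes $\log T$ under a uniform bound and disappears under an $L^p$ bound. Under Hölder regularity it survives when $\tau<1$, at the price $(1-\tau)^3$. This is compatible with the orthogonality found by CSXZ, which concerns a one-parameter family of drifts.

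The results are minimax and asymptotic. The least favourable drifts depend on $n$, and the tests use knowledge of the drift class. For Hölder drifts with $\tau\ge1$ we have shown that the parametric rate is unattainable, but we have not determined the rate that replaces it. Stochastic volatility is not covered.

## Appendix A. Technical appendix: the filter and the summation inequality

**Proof of Lemma 1.** Let $\Lambda=\log m$. For $1\le j\le m$ put

$$\tilde a_j=j^{-1/2}(\log j-\lambda)-\nu.$$

We choose $\lambda$ and $\nu$ so that $\sum\tilde a_j=\sum\tilde a_jr_{3/4}(j)=0$. The first equation makes $\nu$ affine in $\lambda$, with intercept $O(\Lambda/\sqrt m)$ and slope $O(1/\sqrt m)$. By (2), the second equation then reads

$$\lambda\bigl(\tfrac38\Lambda+O(1)\bigr)=\tfrac3{16}\Lambda^2+O(\Lambda).$$

Hence $\lambda=\Lambda/2+O(1)$, $\nu=O(\Lambda/\sqrt m)$ and $|\tilde a|^2:=\sum\tilde a_j^2\sim\Lambda^3/12$. The filter $a=\tilde a/|\tilde a|$ satisfies (3).

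For $1\le j\le m-d$ we have $|a_{j+d}-a_j|\le Cdj^{-3/2}$. At most $d$ further indices $j\ge1$ contribute, and for them the difference is at most $Cj^{-1/2}$. Summing over $j\ge R$ gives the second bound in (4). Summing over $j>d$, and using $\sum_{j\le2d}j^{-2/3}\le Cd^{1/3}$ for $j\le d$, gives the first.

Finally, $\sum|\tilde a_j|r_{3/4}(j)=O(\Lambda^2)$. By (2) and the orthogonality to $r_{3/4}$,

$$\frac{|\tilde a|\,\mu}{\sigma^2}=\sum_j\tilde a_jr_{3/4}(j)\bigl[(j\Delta)^{2\epsilon}-(e^\lambda\Delta)^{2\epsilon}\bigr]+O(\epsilon\Lambda^2).$$

By the mean value theorem, the bracket is $2\epsilon(\log j-\lambda)e^{O(\epsilon L)}$. The constant $\nu$ contributes $O(\epsilon\Lambda^2)$. The remaining terms all have the sign of $\epsilon$, and their sum is

$$2\epsilon\,e^{O(\epsilon L)}\sum_jj^{-1/2}r_{3/4}(j)(\log j-\lambda)^2=\epsilon\,e^{O(\epsilon L)}\bigl(\tfrac34+o(1)\bigr)|\tilde a|^2.$$

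Since $(\frac34|\tilde a|)^2\sim3\Lambda^3/64$, this proves (5). ∎

**Proof of Lemma 9.** For $0\le i\le\log_2R$, cut $\mathcal I$ from the left into cells of $2^i$ indices, the last possibly shorter. Let $\Sigma_i$ be the sum with $f$ frozen at the first index of each cell. Then $\Sigma_0$ is the sum to be bounded, and $\|\Sigma_{\log_2R}\|_q\le N\ell(R\Delta)^{3/4}$.

The difference $\Sigma_i-\Sigma_{i+1}$ has at most $R/2^{i+1}$ terms, each of norm at most $N(2^i/R)^{1/4}\,\ell\,(2^i\Delta)^{3/4}$. Its norm is therefore at most $N\ell(R\Delta)^{3/4}$. There are $O(\ell)$ values of $i$. ∎
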